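# Move-to-front lists and their application to integer knapsack problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nesterov's theorem states that an integer knapsack problem with $n\ge 2$ positive integer weights $a$ and volume $b$ can be solved in $O(\|a\|_1\ln\|a\|_1\ln n+b\ln^2 n)$ operations of exact real arithmetic. We give a short proof which uses no Fast Fourier Transform, generating functions or approximation. The method is Dynamic Programming in which every state keeps a list of the items that may be added to it. One double counting argument bounds the total length of these lists. Counting exact arithmetic operations and comparisons at unit cost, we obtain the optimal values for all volumes $0,\dots,b$ within the smaller bound $O(\|a\|_1\ln\|a\|_1\ln n+b)$.

**Keywords:** integer knapsack problem, Dynamic Programming, sparse solutions, move-to-front rule.

## 1 Introduction

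**Motivation.** Given positive integer weights $a^{(1)},\dots,a^{(n)}$, a cost vector $c$ and a volume $b\in Z_+$, consider the problem

$$f^*(b)=\max_{x\in Z_+^n}\{\langle c,x\rangle:\ \langle a,x\rangle=b\}. \tag{1.1}$$

Ordinary Dynamic Programming tries every item at every volume, which takes $O(nb)$ operations. Nesterov's main optimization result [8, Theorem 4] is that, for integer $c$, the value $f^*(b)$ can be found in

$$O(\|a\|_1\ln\|a\|_1\ln n+b\ln^2 n) \tag{1.2}$$

operations of exact real arithmetic. His argument approximates the maximum by the logarithm of an exponential sum and identifies this sum as a coefficient of a rational function. The denominator is expanded by a tree of Fast Fourier Transforms (FFT) and then inverted by a recursive Toeplitz solver.

We replace all these steps by one rule:

*Add an item to a solution only if it becomes the most frequent item of the result, with ties going to the larger index.*

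The rule builds a vector in rounds. For example, $(3,1,2)$ is obtained by adding the items $1,2,3$, then $1,3$, then $1$. An item which misses its turn can never be added again, so the admissible items are easy to maintain in a list. We show that the lists of all states together have length

$$O(\|a\|_1\ln\|a\|_1\ln n+b),\qquad n\ge2,$$

and that the method runs within the same bound. This proves (1.2) by an algorithm different from that of [8]. The results of [8] on counting solutions are not needed, and we do not treat them.

The new proof also avoids a difficulty with the second term of (1.2). That term is derived from [8, Lemma 8], where $n$ denotes the number of coefficients of the polynomial being inverted. In the application this number is $\|a\|_1+1$, so the lemma directly gives only $b\ln^2\|a\|_1$.

**Earlier work.** The algebraic part of [8] can be shortened today. Bostan and Mori [1] extract one coefficient of a rational function by repeated halving, and Dadush et al. [3] count solutions of integer programs in a similar way. These methods still rest on fast polynomial multiplication. Their bounds contain a term of order at least $\|a\|_1\ln\|a\|_1\ln b$, which is not dominated by (1.2) in general.

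The closest combinatorial methods are the following.

- The step-off method of Gilmore and Gomory [6] extends a solution only by items whose index does not exceed that of the last item used. In terms of lists, it cuts the list after the used item. We do the same, and then move that item to the front.
- Deng, Mao and Zhong [4] observe that lexicographically chosen optimal solutions are sparse and remain optimal when items are removed. They extend each solution by the items in its support, after computing starting solutions by $(\min,+)$-convolutions. Our Lemma 1 is a form of their Lemmas 3.3 and 3.6. The sparsity argument goes back to Eisenbrand and Shmonin [5] and Klein [7].
- Chan and He [2] use an item carrying a large share of the weight to solve a single problem in $\widetilde O(n\|a\|_\infty)$ time, where $\widetilde O$ hides logarithmic factors. For all volumes up to $b$ they obtain $\widetilde O((b\|a\|_1)^{2/3}+b)$. Both bounds are stated for an inequality constraint.

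The lists of Lemma 2 and the estimate of Lemma 3 appear to be new. No proof below relies on a cited result.

**Contents.** Section 2 selects one optimal solution for each volume and defines its list. Section 3 estimates the total length of the lists. Section 4 presents the method and the complexity theorem.

**Notation.** The weights are positive, as they must be in [8], where they occur as divisors. We number the items so that $a^{(1)}\le\dots\le a^{(n)}$, and put

$$A=\|a\|_1,\qquad k=\min\{n,\ \log_2(A+1)\}\ \ge 1.$$

The *weight* of $x\in Z_+^n$ is $\langle a,x\rangle$, and $e_i$ is the $i$th coordinate vector. A volume $j$ is *feasible* if some $x\in Z_+^n$ has weight $j$; otherwise $f^*(j)=-\infty$. An exact arithmetic operation, a comparison and an array access each count as one operation.

## 2 Canonical points of knapsack polytopes

To make optimal solutions unique, define the *value* of $x$ as the pair

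$$v(x)=\Big(\langle c,x\rangle,\ \sum_{i=1}^n (b+1)^{i-1}x^{(i)}\Big),$$

and compare values lexicographically. The map $v$ is additive. It is injective on vectors of weight at most $b$, since their coordinates are digits in base $b+1$.

Thus for every feasible $j\le b$ there is exactly one vector $x_j$ of weight $j$ and largest value, and $\langle c,x_j\rangle=f^*(j)$. We call these vectors *canonical* and denote their set by $S$. Different points of $S$ have different weights.

**Lemma 1** *Let $x\in S$. Then every integer vector $y$ with $0\le y\le x$ belongs to $S$, and $x$ has at most $k$ nonzero coordinates.*

**Proof:**
If some $z\in Z_+^n$ had the same weight as $y$ and a larger value, then $x-y+z$ would have the same weight as $x$ and a larger value. Hence $y\in S$.

Let $x$ have $s\le n$ nonzero coordinates. The $2^s$ boolean vectors $y\le x$ are canonical, so they have different weights in $\{0,\dots,A\}$. Therefore $2^s\le A+1$. □

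The *leader* of $x\in Z_+^n$ is the last index at which $x$ has its largest coordinate. Equivalently, it is the index of the largest of the $n$ distinct *heights*

$$h_i(x)=nx^{(i)}+i,\qquad i=1,\dots,n.$$

Let $L(y)$ be the list of all items $i$ such that $i$ is the leader of $y+e_i$, arranged by decreasing height $h_i(y)$. Thus

$$i\in L(y)\iff h_i(y)+n>\max_l h_l(y). \tag{2.1}$$

In particular, $L(0)=(n,\dots,1)$.

**Lemma 2** *If $i\in L(y)$, then $L(y+e_i)$ consists of $i$, followed by the entries which precede $i$ in $L(y)$, in their old order.*

**Proof:**
Adding $e_i$ raises the $i$th height to $h_i(y)+n$, which becomes the largest one, and leaves the other heights unchanged. So the new list starts with $i$. By (2.1), it contains an item $l\ne i$ if and only if $h_l(y)>h_i(y)$. Since $i\in L(y)$, these are exactly the entries preceding $i$ in $L(y)$. □

## 3 Total length of the lists

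The list of $y$ can be long, but only if many coordinates of $y$ are nearly maximal. The next proof shows that this is rare: when we move along a coordinate direction, a near tie of that coordinate with the leader occurs at most once.

**Lemma 3**

$$\sum_{y\in S}|L(y)|\ \le\ n+4b+kA\,(1+3\ln k). \tag{3.1}$$

**Proof:**
We divide the pairs $(y,i)$ with $y\in S$ and $i\in L(y)$ into three classes.

**1.** *Pairs with $y^{(i)}=0$.* Here $i$ leads $y+e_i$ with a coordinate equal to one. So $y$ is boolean and uses only items $l<i$. Since the weights are sorted, Lemma 1 gives $\langle a,y\rangle\le ka^{(i)}$. For a given $i$ this leaves at most $ka^{(i)}+1$ points $y\in S$. The class therefore has at most $kA+n$ pairs.

**2.** *Pairs in which $y^{(i)}\ge1$ and $i$ is the leader of $y$.* There is at most one such pair for each nonzero $y\in S$, so there are at most $b$ in total.

**3.** *Pairs in which $y^{(i)}\ge1$ and $i$ is not the leader of $y$.* Let each such pair distribute a unit charge equally among the $y^{(i)}$ pairs

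$$(w,i),\qquad w=y-te_i,\quad t=0,\dots,y^{(i)}-1.$$

Each of these has $w^{(i)}\ge1$, and $w\in S$ by Lemma 1.

No pair $(w,i)$ is charged twice. Indeed, $y$ agrees with $w$ outside the $i$th coordinate. Putting $H=\max_{l\ne i}h_l(w)$, we get from (2.1) and the definition of the class that

$$H-n<ny^{(i)}+i<H.$$

These inequalities determine the integer $y^{(i)}$. Hence $(w,i)$ determines $y$.

Next, no coordinate of $y$ exceeds $y^{(i)}+1$, because $i$ leads $y+e_i$. Consequently

$$A+\langle a,w\rangle\ \le\ A+\langle a,y\rangle\ \le\ (y^{(i)}+2)A\ \le\ 3y^{(i)}A.$$

So the charge $1/y^{(i)}$ received by $(w,i)$ is at most $3A/(A+\langle a,w\rangle)$.

For each weight $j=1,\dots,b$ there is at most one $w\in S$, and it has at most $k$ nonzero coordinates. The size of the class equals the total charge, which is therefore at most

$$k\sum_{j=1}^b\frac{3A}{A+j}\ \le\ 3kA\ln\Big(1+\frac bA\Big)\ \le\ 3kA\ln k+3b.$$

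The last step uses $1+\frac bA\le k\big(1+\frac b{kA}\big)$ and $\ln(1+\tau)\le\tau$.

Adding the three estimates gives (3.1). □

## 4 Computing the optimal value

For each volume $j$ the method stores a value $F_j$, a last item $p_j$ and a list $L_j$. Initially $F_0=(0,0)$, $L_0=(n,\dots,1)$, and $F_j=-\infty$ for $j=1,\dots,b$.

> **For $j=0,\dots,b$, if $F_j\ne-\infty$, do:** $\qquad(4.1)$
>
> **1.** If $j>0$, take $i=p_j$. Form $L_j$ from $i$, followed by the entries which precede $i$ in $L_{j-a^{(i)}}$.
>
> **2.** For every $i\in L_j$ with $m=j+a^{(i)}\le b$: if $F_j+v(e_i)>F_m$, set $F_m=F_j+v(e_i)$ and $p_m=i$.

**Theorem 1** *Let $a\in Z^n_+$ have positive entries, and let $c\in R^n$ and $b\in Z_+$. Method (4.1) finds all the values $f^*(0),\dots,f^*(b)$, and an optimal solution of (1.1) if one exists, in*

$$O(b+kA\ln(2k))$$

*operations. For $n\ge2$ this is*

$$O(\|a\|_1\ln\|a\|_1\ln n+b).$$

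*In particular, the bound (1.2) holds.*

**Proof:**
We show by induction on $j$ that, after iteration $j$,

$$F_j=v(x_j),\qquad L_j=L(x_j)$$

if $j$ is feasible, and $F_j=-\infty$ otherwise. This is true for $j=0$.

Let $j>0$. By the inductive assumption, the values offered to $F_j$ in Step 2 of earlier iterations are exactly

$$v(y+e_i),\qquad y\in S,\quad i\in L(y),\quad \langle a,y+e_i\rangle=j. \tag{4.2}$$

If $j$ is infeasible, there are none. Otherwise, let $i$ be the leader of $x_j$. Then $x_j^{(i)}\ge 1$, the vector $y=x_j-e_i$ lies in $S$ by Lemma 1, and $i\in L(y)$ by definition. So $v(x_j)$ occurs in (4.2), and it is the largest value there. Thus $F_j=v(x_j)$.

Since $v$ is injective on vectors of weight $j$, the recorded item $i=p_j$ satisfies $x_j=y+e_i$, where $y=x_{j-a^{(i)}}$ and $i\in L(y)$. By Lemma 2, Step 1 produces $L(x_j)$. This completes the induction.

Hence $f^*(j)$ is the first component of $F_j$ for every feasible $j$. If $b$ is feasible, following the items $p_j$ back from $j=b$ recovers $x_b$ in $O(n+b)$ operations.

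It remains to count the other operations. Sorting the weights by buckets, computing the pairs $v(e_i)$ and initializing the arrays take $O(A+b)$. Step 1 reads the old list only as far as the entry $i$, so both steps of iteration $j$ take $O(|L_j|)$ operations. By Lemma 3 and $n\le A$, the total is $O(b+kA\ln(2k))$. Finally, for $n\ge2$ we have $k=O(\ln A)$ and $\ln(2k)\le2\ln n$. □

For $n=1$ the expression (1.2) vanishes, and the problem reduces to a divisibility test.

Like (1.2), Theorem 1 counts exact operations regardless of the length of the numbers. The second component of $v$ is an integer below $(b+1)^n$, and it serves only to break ties. One can avoid it by storing the at most $k$ nonzero coordinates of each $x_j$ and comparing tied vectors directly, starting from the last coordinate. This multiplies the operation count by $O(k)$. For integer $c$, all numbers then have $O(\ln(A+b+\|c\|_\infty+1))$ bits.
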